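# Inverting the Parametric Basket Price: Identification from a Single Smile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the prices of one basket call, at one maturity and on any interval of strikes, determine the multivariate Black–Scholes model. They fix the number of assets, the interest rate and, up to relabelling, every spot, volatility and correlation. The proof rests on a uniqueness theorem for the moments of sums of correlated lognormal variables, which has no exceptional parameters. For the chain correlations used in the deep parametric PDE method, we find the optimal Hölder exponent of the inverse map at every parameter with non-zero correlations. It equals $1$, $1/2$, $1/3$ or $1/4$, and its worst value depends on the parity of the number of assets. The stability constant grows at least exponentially with that number.

## 1 Introduction

A parametric pricer has many inputs, while a basket option is quoted through a single curve. Glau and Wunderlich [8] train one neural network on the price of a basket call as a function of time, $d$ asset prices and $2d$ model parameters. They assess the result through a one-dimensional implied volatility of the basket.

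Two features of their setting show that different inputs can give the same curve. Their benchmark with a geometric payoff collapses to a problem with one asset. Their correlations are products of correlations between neighbours, so reversing the order of the assets gives another admissible input with the same prices. We ask whether the arithmetic basket hides any further redundancy. *How much of the input can be recovered from the smile, and how stably?*

### 1.1 Literature Review

Basket prices for all weight vectors determine the joint law of the assets, see [9, 12]. For one fixed basket, the results we know extract a few numbers from the smile.

The right tail of a lognormal sum reveals the largest variance, together with the mean and multiplicity of the dominant terms [2]. The left wing reveals the smallest variance of a long-only portfolio [7]. Short-maturity expansions give the level and the skew at the money, most recently in [6]. To our knowledge, uniqueness of all parameters has not been established for general $d$, even generically.

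The closest question in statistics concerns the identification of a normal vector from the law of its maximum or minimum, see [1, 3] and the survey [13]. Removing dominant components one after another goes back to Teicher [16], and the link between identifiability and linear independence to Yakowitz and Spragins [17]. We use both ideas. A lognormal law is not determined by its moments among all laws [10], but we only compare lognormal sums with each other.

Fractional rates are familiar from overfitted mixtures [4]. There, the heat equation can produce a cancellation up to fourth order [11], and the same mechanism lies behind our exponent $1/4$. We also use a dimension count of Sontag [15] and the spectral method of Nagaev [14].

### 1.2 Main Contribution

- A finite sum of correlated lognormal variables is determined, up to the order of its terms, by its integer moments. Singular covariances and weights of both signs are allowed (Theorem 1).
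- One basket smile determines the Black–Scholes model. For a given number of assets, finitely many strikes suffice (Theorem 2).
- For the parametrisation in [8], we compute the optimal stability exponent at every point. Its worst value is $1/2$ for odd $d\ge3$ and $1/4$ for even $d$. For two assets there is also a resonance with exponent $1/3$ (Theorem 5).
- Within the parameter ranges of [8], models that are a fixed distance apart can have prices that differ by $O(e^{-cd})$ at all strikes (Theorem 6).

Section 2 treats uniqueness for arbitrary covariances. Section 3 turns to chain correlations and stability. Section 4 gives examples, including the high-dimensional one, and Section 5 concludes.

## 2 Identification of Lognormal Sums

A *lognormal sum* of length $d\ge0$ is a pair $\beta=(w,\Sigma)$, where $w\in(\mathbb R\setminus\{0\})^d$ and $\Sigma$ is positive semi-definite with
$$\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}>0\qquad\text{for } i\ne j .$$
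It represents the variable $\sum_i w_ie^{Z_i}$ with $Z\sim\mathcal N(0,\Sigma)$. The condition only says that proportional terms have been merged. Two sums are *equivalent* if they have the same length and differ by a permutation of the indices.

The moments are
$$M_n(\beta)=\sum_{|\alpha|=n}\binom n\alpha w^\alpha e^{\alpha^\top\Sigma\alpha/2},\qquad M_0=1. \tag{1}$$
We write $(n)_k=n(n-1)\cdots(n-k+1)$ and read $(n)_kM_{n-k}$ as zero for $k>n$.

### 2.1 Overview of the Argument

High moments are governed by the terms of largest variance. Taking such a term as numeraire leaves a sum with one term fewer. All moments of this shorter sum appear as exponentially small corrections to $M_n$, and they can be told apart by their polynomial prefactors. This allows an induction on the length.

If several terms share the largest variance, their corrections are added together. For this reason we prove linear independence, which survives the induction. The factors $(n)_k$ are included for the stability analysis.

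### 2.2 Independence of the Moment Sequences

**Theorem 1.** *Let $\beta_a=(w^a,\Sigma^a)$ be finitely many pairwise inequivalent lognormal sums. Let real numbers $c_{a,k}$, $0\le k\le k_0$, satisfy*
$$\sum_{a,k}c_{a,k}\,(n)_k\,M_{n-k}(\beta_a)=0\qquad\text{for all } n\ge0. \tag{2}$$
*Then all $c_{a,k}$ vanish. In particular, two lognormal sums with the same moments are equivalent.*

*Proof.* We use induction on the largest length $D$. Suppose that (2) is non-trivial, and discard each $\beta_a$ whose coefficients all vanish. Let $v$ be the largest diagonal entry of the remaining matrices, with $v=0$ if there is none.

If $v=0$, the sums are distinct constants $w^a$, the empty sum being $0$. Multiplying (2) by $z^n/n!$ and summing gives $\sum c_{a,k}z^ke^{w^az}=0$, which is impossible. This includes the case $D=0$.

Now let $v>0$, and call $(a,i)$ a *root* if $\Sigma^a_{ii}=v$. For $i\ne j$ we have $v-\Sigma^a_{ij}\ge\frac12(\Sigma^a_{ii}+\Sigma^a_{jj})-\Sigma^a_{ij}>0$. Hence there is $\delta\in(0,v]$ such that $v-\Sigma^a_{ij}\ge\delta$ unless $i=j$ and $(a,i)$ is a root. Put $W=\max_a\|w^a\|_1$.

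*Step 1: expansion at the roots.* We drop the superscript $a$ where it is fixed. For a root $(a,i)$ and $s\in\mathbb Z$, set
$$\lambda_j=v-\Sigma_{ij},\qquad R_{a,i}(s)=\sum_{j\ne i}\frac{w_j}{w_i}\,e^{-s\lambda_j}\,e^{Z_j-Z_i}.$$
This is a lognormal sum of length less than $D$. Tilting the Gaussian measure by $e^{NZ_i}$ shifts $Z_j-Z_i$ by $-N\lambda_j$. The terms of $M_N(\beta_a)$ in (1) with $\alpha_i=N-m$ therefore add up to
$$w_i^N e^{vN^2/2}\binom Nm M_m\big(R_{a,i}(N)\big).$$

Fix $L$ and let $N>2L$. A multi-index can satisfy $\alpha_i\ge N-L$ for at most one $i$. If it does so for no root, then
$$vN^2-\alpha^\top\Sigma\alpha=\sum_i\alpha_i\sum_j\alpha_j(v-\Sigma_{ij})\ge\delta LN .$$
Consequently,
$$\Big|e^{-vN^2/2}M_N(\beta_a)-\sum_{i:\,(a,i)\text{ root}}w_i^N\sum_{m\le L}\binom Nm M_m\big(R_{a,i}(N)\big)\Big|\le W^Ne^{-\delta LN/2}. \tag{3}$$

*Step 2: separation of the corrections.* For $l\ge0$ and $s\in\mathbb Z$, define
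$$E_l(s)=\sum_{(a,i)\text{ root}}\ \sum_k c_{a,k}\,e^{vk^2/2-vks}\,(w^a_i)^{s-k}\,(l)_k\,M_{l-k}\big(R_{a,i}(s-k)\big).$$
By (1), this is a finite sum $E_l(s)=\sum_\xi e_{l,\xi}\,\xi^s$ over real bases with $0<|\xi|\le We^{-\delta l}$.

Let $L\ge k_0$. Multiply (2) by $e^{-vn^2/2}$ and apply (3) with $N=n-k$ and cut-off $L-k$. Since $(n)_k\binom{n-k}{l-k}=\binom nl(l)_k$, we obtain
$$\sum_\xi\Big(\sum_{l\le L}e_{l,\xi}\binom nl\Big)\xi^n=O\big(n^{k_0}W^ne^{-\delta Ln/2}\big),\qquad n\to\infty. \tag{4}$$

Fix $\xi_0\ne0$. Choose $L$ so large that the right-hand side is $o(|\xi_0|^n)$ and that $e_{l,\xi_0}=0$ for $l>L$. For each other base $\xi$ in (4), apply a high power of the operator $(x_n)\mapsto(x_{n+1}-\xi x_n)$. This removes the other bases, while preserving the bound and the degree of the polynomial in front of $\xi_0^n$. That polynomial must therefore be zero.

As the polynomials $\binom nl$ are linearly independent, all $e_{l,\xi_0}$ vanish. Thus
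$$E_l(s)=0\qquad\text{for all } l\ge0,\ s\in\mathbb Z. \tag{5}$$

*Step 3: induction.* For fixed $s$, equation (5) is a relation of the form (2), in the variable $l$, between sums of length less than $D$. So for each $k$, the coefficients within each equivalence class add up to zero. Fix a root $(a,i)$ and an index $k$, and rename $s-k$ as $s$. Then
$$\sum_{(a',i'):\ R_{a',i'}(s)\text{ equivalent to }R_{a,i}(s)}c_{a',k}\,\big(w^{a'}_{i'}\big)^s=0\qquad\text{for all } s\in\mathbb Z. \tag{6}$$

Two functions of the form $s\mapsto ce^{-\lambda s}$ with $c\neq0$ either coincide or agree in at most one point. For all large $s$, the index set in (6) is therefore the same. It consists of the roots for which some bijection of the remaining indices preserves the ratios $w_j/w_i$, the rates $\lambda_j$ and the covariances $\Gamma_{jl}=\operatorname{Cov}(Z_j-Z_i,Z_l-Z_i)$.

Geometric sequences with distinct bases are linearly independent, so we may restrict (6) further to $w^{a'}_{i'}=w^a_i$. These data determine the original sum, because
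$$\Sigma_{ij}=v-\lambda_j,\qquad \Sigma_{jl}=\Gamma_{jl}+v-\lambda_j-\lambda_l .$$
Hence only roots with $a'=a$ remain, and a positive multiple of $c_{a,k}$ is zero. This holds for every $k$, although $\beta_a$ was not discarded, a contradiction. ∎

Taking $k_0=0$ shows that finite mixtures of lognormal sums are identifiable as well.

### 2.3 Application to Basket Options

Fix a time to maturity $t>0$ and a compact interval of strikes $I\subset(0,\infty)$ with non-empty interior. We write $\|\cdot\|$ for the maximum norm on $I$.

A model $\theta$ consists of log-prices $x\in\mathbb R^d$, a rate $r$ and a positive definite matrix $\Sigma=(t\sigma_i\sigma_j\rho_{ij})$. The terminal log-prices are normal with covariance $\Sigma$ and means $x_i+rt-\Sigma_{ii}/2$. Their density, multiplied by $e^{-rt}$, equals $e^{q_\theta}$ for a quadratic polynomial $q_\theta$. With $B(y)=\frac1d\sum_ie^{y_i}$, we define
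$$\Pi_qH(K)=\int_{\mathbb R^d}(B(y)-K)_+\,H(y)\,e^{q(y)}\,\mathrm dy .$$
The call price is $u_\theta=\Pi_{q_\theta}1$. Other positive basket weights can be absorbed into $x$. Once $r$ and the average spot are given, $u_\theta$ carries the same information as the implied volatility of [8], viewed as a function of the strike.

For a polynomial $H$, the substitution $y\mapsto y+k\mathbf 1$ gives
$$\Pi_qH(e^k)=e^k\int(B(y)-1)_+\,H(y+k\mathbf 1)\,e^{q(y+k\mathbf 1)}\,\mathrm dy,$$
which is entire in $k$. Moreover, $\partial_K^2\Pi_qH$ is the image of the measure $He^q\,\mathrm dy$ under $B$. Therefore
$$\Pi_qH\big|_I\ \text{ determines }\ \int B^nHe^q\,\mathrm dy\ \text{ for all } n\ge0. \tag{7}$$

**Theorem 2.** *(a) Let two models with $d$ and $d'$ assets have the same prices on $I$. Then $d=d'$ and $r=r'$, and $(x,\Sigma)$ equals $(x',\Sigma')$ up to a permutation of the assets.*

*(b) Consider a family of models with $d$ assets, smoothly parametrised by an open subset of $\mathbb R^p$. For almost every choice of $2p+1$ strikes, any two members with the same prices at these strikes agree up to a permutation.*

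*Proof.* (a) By (7), the discounted moments of the two baskets agree. The moment of order zero gives $r=r'$. The rest follows from Theorem 1 with $w_i=d^{-1}e^{x_i+rt-\Sigma_{ii}/2}$.

(b) We follow [15]. Consider the tuples $(\theta,\theta',K_1,\dots,K_{2p+1})$ for which $F=u_\theta-u_{\theta'}$ vanishes at every $K_j$ but not identically. By analyticity, each $K_j$ is a simple zero of some derivative $\partial_K^{m_j}F$. For fixed orders $m_j$, these conditions define a manifold of dimension $2p$, by the implicit function theorem. Its projection to the strikes is a null set in $\mathbb R^{2p+1}$. Outside the countable union of these null sets, (a) applies. ∎

## 3 Details Regarding Chain Correlations

### 3.1 Parametrisation by Quadratic Polynomials

Let $d\ge2$. As in [8], where the construction is taken from Doust [5], let $\rho_{ij}=\hat\rho_i\cdots\hat\rho_{j-1}$ for $i<j$. We consider
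$$\theta=(x,r,\sigma,\hat\rho)\in\Theta=\mathbb R^d\times\mathbb R\times(0,\infty)^d\times\big((-1,1)\setminus\{0\}\big)^{d-1}.$$
These are exactly the models whose log-prices form a Gaussian Markov chain in the asset index, with non-zero correlations between neighbours. Equivalently, $A=\Sigma^{-1}$ is tridiagonal and all $A_{i,i+1}$ are non-zero. Hence
$$q_\theta(y)=c+b\cdot y-\tfrac12y^\top Ay\ \in\ V=\operatorname{span}\{1,\ y_i,\ y_i^2,\ y_iy_{i+1}\}.$$
The map $\theta\mapsto q_\theta$ is a diffeomorphism onto an open subset $\mathcal Q$ of the $3d$-dimensional space $V$. Its inverse reads off $\Sigma$ from $A$, then $r$ from the total mass, and then $x$ from the mean $\Sigma b$.

Let $J$ reverse the order of the assets, so that $q_{J\theta}=q_\theta\circ J$. The non-zero off-diagonal entries of $A$ form a path, whose only automorphisms are the identity and $J$. By Theorem 2, the prices determine $\theta$ up to $J$, and almost any $6d+1$ strikes suffice. We therefore measure errors by
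$$\operatorname{dist}(\theta,\theta')=\min\{|\theta-\theta'|,\ |\theta-J\theta'|\}.$$
On compact sets, this is comparable to the corresponding distance between $q_\theta$ and $q_{\theta'}$.

A function is *symmetric* if $H\circ J=H$ and *antisymmetric* if $H\circ J=-H$. Two kinds of parameters will be exceptional.

- We call $\theta$ *palindromic* if $J\theta=\theta$, that is, if $q_\theta$ is symmetric.
- We call $\theta$ *resonant* if $d=2$, $\sigma_1=\sigma_2$ and $|x_1-x_2|=t\sigma_1^2(1-\hat\rho_1)$. As the mean is $\Sigma b$, this says that $q_\theta+y_1$ or $q_\theta+y_2$ is symmetric. By reflection, we always take the first case.

### 3.2 Perturbations That the Prices Do Not See

For a polynomial $H$, let $|H|$ be the Euclidean norm of its coefficients and $H_{\rm top}$ its homogeneous part of highest degree. Given $q\in\mathcal Q$, set
$$F(\alpha)=\int e^{\alpha\cdot y+q}\,\mathrm dy=Ce^{(b+\alpha)^\top\Sigma(b+\alpha)/2}.$$
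With $Z\sim\mathcal N(0,\Sigma)$ and $(\alpha)_\gamma=\prod_i(\alpha_i)_{\gamma_i}$, we expand
$$\frac1{F(\alpha)}\int He^{\alpha\cdot y+q}\,\mathrm dy=\mathbb E\,H\big(\Sigma(b+\alpha)+Z\big)=\sum_\gamma p_\gamma\,(\alpha)_\gamma$$
and put $\hat H(\zeta)=\sum_\gamma p_\gamma\zeta^\gamma$. The map $H\mapsto\hat H$ is linear and satisfies $H_{\rm top}(y)=\hat H_{\rm top}(Ay)$. In particular, it is injective.

**Lemma 3.** *Let $q\in\mathcal Q$ and let $H\ne0$ be a polynomial with $\Pi_qH=0$ on $I$.*

*(a) If $q$ is symmetric, then $H$ is not symmetric.*

*(b) If $q$ is not symmetric, then $JAJ=A$ and $\nu=(Jb-b)_+$ is a non-zero integer vector. Moreover, $\hat H=\zeta^\nu G$ for an antisymmetric polynomial $G$. In particular, $H_{\rm top}/(Ay)^\nu$ is an antisymmetric polynomial.*

*Proof.* Let $\beta_\gamma$ be the lognormal sum $\sum_ie^{Y_i}$ with $Y\sim\mathcal N(\Sigma(b+\gamma),\Sigma)$. We use (7) and the identity $\binom n\alpha(\alpha)_\gamma=(n)_{|\gamma|}\binom{n-|\gamma|}{\alpha-\gamma}$. They give
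$$0=\int\Big(\sum_ie^{y_i}\Big)^nHe^q\,\mathrm dy=\sum_\gamma p_\gamma F(\gamma)\,(n)_{|\gamma|}\,M_{n-|\gamma|}(\beta_\gamma)\qquad\text{for all } n\geq 0.$$

For $\gamma\ne\gamma'$, the sums $\beta_\gamma$ and $\beta_{\gamma'}$ are equivalent exactly when $JAJ=A$ and $b+\gamma=J(b+\gamma')$. In that case $F(\gamma)=F(\gamma')$. By Theorem 1, every $\gamma$ with $p_\gamma\ne0$ has such a partner, and $p_{\gamma'}=-p_\gamma$. Thus $JAJ=A$, and $\zeta^b\hat H(\zeta)$ is antisymmetric on $(0,\infty)^d$.

If $q$ and $H$ are symmetric, so is $\zeta^b\hat H$. This forces $H=0$ and proves (a).

In case (b) we have $Jb\ne b$, and $Jb-b=\gamma-J\gamma'$ is an integer vector. The same identity gives $\gamma\ge\nu$ whenever $p_\gamma\ne0$, so $\zeta^\nu$ divides $\hat H$. Finally, $Jb-b=\nu-J\nu$. Hence $\zeta^{b+\nu}$ is symmetric and the quotient $G$ is antisymmetric. ∎

The space $V$ contains no monomial $y_iy_j$ with $|i-j|\ge2$. This leaves little room for such perturbations.

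**Lemma 4.** *(a) If the product of two non-zero antisymmetric linear forms lies in $V$, then $d$ is even.*

*(b) If $\theta$ is neither palindromic nor resonant, then $\Pi_{q_\theta}$ is injective on $V$.*

*(c) If $\theta$ is resonant and $q=q_\theta$, then the kernel of $\Pi_q$ in $V$ is spanned by*
$$h_q=e^{-q}\big(\partial_1^2+\partial_1-\partial_1\partial_2\big)e^q,\qquad (h_q)_{\rm top}=(Ay)_1\big((Ay)_1-(Ay)_2\big).$$

*Proof.* (a) Let $j\ge j'$ be the largest indices in the supports of the two forms $\ell$ and $\ell'$. Both exceed $(d+1)/2$. With $i=d+1-j'$, the coefficient of $y_iy_j$ in $\ell\ell'$ is $-\ell_j\ell'_{j'}-\ell_{j'}\ell'_j$. The second term is zero if $j>j'$ and equals the first if $j=j'$, so the coefficient is non-zero. Hence $j-i\le1$, that is, $j+j'\le d+2$. For odd $d$ we would have $j+j'\ge d+3$.

(b) Let $q$ be non-symmetric and let $0\ne H\in V$ lie in the kernel. By Lemma 3(b), $\nu$ is the $k$-th unit vector for some $k\ne d+1-k$, and $H_{\rm top}=(Ay)_k\,\ell(y)$ for an antisymmetric linear form $\ell\ne0$. By reflection, assume $k\le d/2$.

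Let $j>(d+1)/2$ be the largest index in the support of $\ell$, and let $i=\max\{k-1,1\}$. The coefficient of $y_iy_j$ in $H$ is
$$A_{ki}\ell_j+A_{kj}\ell_i,\qquad\text{where } A_{ki}\ell_j\ne0.$$
If $j\ge k+2$, then $A_{kj}=0$ and $H\notin V$. So $j=k+1$, which forces $d=2k$, and $\ell$ is supported on $\{k,k+1\}$. If $k\ge2$, then $\ell_i=0$ and again $H\notin V$. Thus $d=2$ and $b_2=b_1+1$, which is the resonance.

(c) By Lemma 3(b), an element of the kernel in $V$ has $\hat H$ proportional to $\zeta_1(\zeta_1-\zeta_2)$. So this kernel has dimension at most one. For $d=2$, all quadratic polynomials belong to $V$, and hence so does $h_q$. For smooth compactly supported $g$, integration by parts gives
$$\int g(B)\,h_qe^q\,\mathrm dy=\frac14\int g''(B)\,(e^{y_1}-e^{y_2})\,e^{q+y_1}\,\mathrm dy=0,$$
because the last integrand is antisymmetric. The image of $h_qe^q\,\mathrm dy$ under $B$ is therefore zero, and $\Pi_qh_q=0$. ∎

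### 3.3 Stability Properties

The *stability exponent* at $\theta_0$ is the largest $\kappa$ for which there is a constant $C$ with
$$\operatorname{dist}(\theta,\theta')\le C\,\|u_\theta-u_{\theta'}\|^\kappa \tag{8}$$
for all $\theta,\theta'$ in a neighbourhood of $\theta_0$.

**Theorem 5.** *The stability exponent at $\theta_0\in\Theta$ is*
$$\kappa=\begin{cases}1/4&\text{if $\theta_0$ is palindromic and $d$ is even,}\\ 1/3&\text{if $\theta_0$ is resonant,}\\ 1/2&\text{if $\theta_0$ is palindromic and $d$ is odd,}\\ 1&\text{otherwise.}\end{cases}$$
*If only pairs with the same spots $x=x'$ are compared, the exponent at palindromic points is $1/2$ for every $d$. On each compact subset of $\Theta$, estimate (8) holds with $\kappa=1/2$ for odd $d$ and with $\kappa=1/4$ for even $d$.*

*Proof.* We work in $\mathcal Q$ near $q_0=q_{\theta_0}$ and write $\varepsilon=\|u_\theta-u_{\theta'}\|$. Let $\eta$ be a quarter of the smallest eigenvalue of $A$ at $q_0$. By $\mathcal O(\tau)$ we denote a function bounded by $C\tau e^{\eta|y|^2}$. Two facts hold uniformly for $q$ near $q_0$.

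- We have $\|\Pi_q\mathcal O(\tau)\|\le C\tau$.
- If $\Pi_{q_0}$ is injective on a finite-dimensional space of polynomials, then by continuity $\|\Pi_qH\|\ge c|H|$ on that space.

*Regular points.* The prices at $q+h$ and $q$ differ by $\Pi_q(e^h-1)=\Pi_qh+O(|h|^2)$. By Lemma 4(b), $\varepsilon$ is bounded above and below by multiples of $|h|$. So the exponent is $1$.

*Resonant points.* Write the two points as $q+a\pm h$, where $q$ is resonant and $a\in V$ is antisymmetric. Split $h=\tau h_q+g$, with $g$ in a fixed complement $V'$ of $h_{q_0}$ in $V$. Put $\Delta=|g|+|\tau||a|+|\tau|^3$. The prices differ by $2\Pi_q(e^a\sinh h)$, and Taylor expansion gives
$$e^a\sinh h=\tau h_q+\Big(g+\tau a\,h_q+\frac{\tau^3}6h_q^3\Big)+\mathcal O\big((|a|+|h|)\Delta\big). \tag{9}$$
The first term lies in the kernel of $\Pi_q$.

We claim that the linear map $(g,a,\lambda)\mapsto\Pi_q(g+ah_q+\lambda h_q^3)$ is injective at $q=q_0$. Suppose that $H=g+ah_q+\lambda h_q^3$ lies in the kernel. The form $\ell=(Ay)_1-(Ay)_2$ is antisymmetric.

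- If $\lambda\ne0$, then $H_{\rm top}/(Ay)_1=\lambda(Ay)_1^2\,\ell^3$, which is not antisymmetric.
- If $\lambda=0$ and $a\ne0$, then $H_{\rm top}/(Ay)_1=a_{\rm top}\ell$, which is symmetric and non-zero.

Both cases contradict Lemma 3(b). So $H=g$, and $g=0$ by Lemma 4(c).

By continuity, the map is uniformly injective for resonant $q$ near $q_0$. Now (9) yields $\varepsilon\ge c\Delta\ge c'|h|^3$. The choice $a=g=0$ gives $\varepsilon=O(|\tau|^3)$, so $1/3$ is optimal.

*Palindromic points.* Write the two points as $q+s+a$ and $q+a'$, with $q,s$ symmetric and $a,a'$ antisymmetric. Set
$$p=\tfrac12(a+a'),\qquad p'=\tfrac12(a-a'),\qquad \varrho=|p|+|p'| .$$
Their distance is comparable to $|s|+\min\{|p|,|p'|\}$. Since $B$ is symmetric, the prices differ by
$$\Pi_q\big(e^s\cosh a-\cosh a'\big)=\Pi_q\big((e^\Psi-1)\cosh a'\big),\qquad \Psi=s+\log\cosh a-\log\cosh a' .$$

The derivative of $\log\cosh\sqrt\xi$ is $\frac12-\frac\xi6+O(\xi^2)$, uniformly in $\xi\ge0$. Integrating from $a'^2$ to $a^2$ shows that $\Psi$ differs from the symmetric polynomial
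$$\Lambda=s+2pp'\Big(1-\frac{p^2+p'^2}3\Big)$$
by at most $C|p||p'|\varrho^4(1+|y|)^{12}$. Also $|\Psi(y)|\le C(|s|+\varrho)(1+|y|^2)$. Hence
$$(e^\Psi-1)\cosh a'=\Lambda+\mathcal O\big(|p||p'|\varrho^4+(|s|+\varrho)|\Lambda|\big). \tag{10}$$
We claim that, in a small neighbourhood,
$$|\Lambda|\ge c\,|p||p'|\varrho^2\ \text{ in all cases},\qquad |\Lambda|\ge c\,|p||p'|\ \text{ if $d$ is odd or } x=x'. \tag{11}$$

If one of these bounds fails, it fails with $c\to0$ along a sequence of pairs converging to $q_0$. In particular, $p,p'\ne0$ and $\omega=|\Lambda|/(|p||p'|)\to0$. Put
$$P=\frac p{|p|},\qquad P'=\frac{p'}{|p'|},\qquad f=PP'\Big(1-\frac{p^2+p'^2}3\Big).$$
Since $\Lambda=s+2|p||p'|f$, the distance from $f$ to $V$ is at most $\omega$. Along a subsequence, $P\to\ell$ and $P'\to\ell'$ with $\ell\ell'\in V$. Antisymmetric polynomials have no constant term, so $\ell$ and $\ell'$ are non-zero linear forms. For odd $d$, this contradicts Lemma 4(a).

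Suppose next that $x=x'$. As $|s|=O(|p||p'|)$, the difference $s+2p'$ of the two points has limiting direction $\ell'$. The derivative of $x$ at $q_0$ in that direction must then vanish. However, adding $\tau\ell'$ to $q_0$ keeps $\Sigma$, changes the mass only at second order, and moves the mean by $\tau\Sigma\ell'\ne0$. This is a contradiction, and the second bound in (11) follows.

For the first bound, let subscripts denote homogeneous parts. Then
$$f_3=P_1P_2'+P_2P_1',\qquad f_4=P_2P_2'-\tfrac13P_1P_1'\,(p_1^2+p_1'^2).$$
The inequality $4XY\le(X+Y)^2$, with $X=P_1P_2'$ and $Y=P_2P_1'$, gives pointwise
$$\tfrac13(P_1P_1')^2(p_1^2+p_1'^2)\le\tfrac14f_3^2-P_1P_1'f_4 .$$
Evaluate this at a fixed point where $\ell\ell'\ne0$. The left-hand side is at least $c\varrho^2$, and the right-hand side is at most $C\omega$. This contradicts $\omega=o(\varrho^2)$ and completes the proof of (11).

By (11), the error in (10) is small relative to $|\Lambda|$. Lemma 3(a), applied to symmetric polynomials of degree at most eight, gives $\varepsilon\ge c|\Lambda|$. Since $|p||p'|\le\varrho^2$, we obtain $|p||p'|\le C\varepsilon^{1/2}$ in all cases, and $|p||p'|\le C\varepsilon$ if $d$ is odd or $x=x'$. The stated exponents now follow from
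$$\min\{|p|,|p'|\}^2\le|p||p'|,\qquad |s|\le|\Lambda|+C|p||p'| .$$

To see that $1/2$ cannot be improved, replace $(\sigma_1,\sigma_d)$ in $\theta_0$ by $(\sigma_1+\tau,\sigma_d-\tau)$. The price is smooth and even in $\tau$, so it changes by $O(\tau^2)$.

For even $d$, let $\ell=y_{d/2}-y_{d/2+1}$. Then $\ell^2\in V$. The prices at $q_0+\tau\ell-\tau^2\ell^2/2$ and at $q_0$ differ by
$$\Pi_{q_0}\big(e^{-\tau^2\ell^2/2}\cosh(\tau\ell)-1\big)=O(\tau^4),$$
while the distance is of order $|\tau|$. So $1/4$ is optimal.

*Compact sets.* If (8) failed, there would be convergent sequences $\theta_n,\theta_n'$ along which the required constant tends to infinity. Their price difference tends to zero, so by Theorem 2 the limits agree up to $J$. After replacing $\theta_n'$ by $J\theta_n'$ if necessary, this contradicts the local estimate. ∎

## 4 Examples

### 4.1 Calibration with a Parametric Pricer

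Suppose that a pricer has uniform error at most $\varepsilon$ on a compact set of parameters and on $I$. Suppose also that the quotes are within $\varepsilon$ of $u_\theta$ for some $\theta$ in that set. Any best fit $\hat\theta$ in the maximum norm then satisfies $\|u_{\hat\theta}-u_\theta\|\le4\varepsilon$, and Theorem 5 bounds the parameter error. If $d\ge3$ and the spots are known, with $x\neq Jx$, the bound is of order $\varepsilon$.

The exceptional points occur in the experiments of [8]. Their default values $\sigma_i=0.2$ and $\hat\rho_i=0.5$ are palindromic whenever the spots are equal. The exponent for recovering the full input is then $1/2$ for three and five assets, and $1/4$ for two and eight assets.

With two assets and $t=4$, the same defaults are resonant at the spots $100$ and $100e^{0.08}\approx108.33$. There, one combination of volatility and correlation sensitivities vanishes at every strike, although the parameters are still determined up to reversal.

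### 4.2 Dependence on the Number of Assets

The worst exponent does not deteriorate as $d$ grows, but the constant does. Fix $t$ and $r$, a common log-price $x$, a common correlation $\hat\rho_i=\rho$ and two volatilities $\sigma\ne\sigma'$. Let $\theta^k$ be the model in which asset $k$ has volatility $\sigma'$ and all others have volatility $\sigma$.

**Theorem 6.** *There are constants $c,C>0$, independent of $d$, such that for $d/4\le k<l\le d/2$,*
$$\operatorname{dist}(\theta^k,\theta^l)\ge|\sigma-\sigma'|,\qquad \sup_{K>0}|u_{\theta^k}(K)-u_{\theta^l}(K)|\le Ce^{-cd}.$$

*Proof.* The first bound holds because $k\ne l$ and $k\ne d+1-l$.

The standardised log-prices form a stationary Gaussian chain. Its transition operator $\mathsf P$ acts on $L^2$ of the standard normal law. It is self-adjoint and compact, with eigenvalue $\rho^n$ on the $n$-th Hermite polynomial.

Let $S(z)=\exp\big(x+(r-\sigma^2/2)t+\sigma\sqrt t\,z\big)$. Let $D_\xi$ be multiplication by $e^{\mathrm i\xi S}$, and put $T_\xi=\mathsf PD_\xi$. Define $T_\xi'$ in the same way with $\sigma'$. These operators are contractions. The sum of the asset prices in the model $\theta^k$ has characteristic function
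$$\varphi_k(\xi)=\big\langle T_\xi^{k-1}\,T'_\xi\,T_\xi^{d-k}1,\,1\big\rangle .$$

*Small frequencies.* As $\mathsf P$ is compact, $\|T_\xi-\mathsf P\|=\|(D_\xi^*-1)\mathsf P\|\to0$ for $\xi\to0$. Fix $\vartheta\in(|\rho|,1)$. For $|\xi|\le\xi_0$ with $\xi_0$ small, the resolvent of $T_\xi$ is uniformly bounded on the circle of radius $\vartheta$. Outside this circle, the spectrum consists of one simple eigenvalue $\lambda_\xi$ with $|\lambda_\xi|\le1$, and its projection $E_\xi$ is uniformly bounded. Thus $T_\xi^n=\lambda_\xi^nE_\xi+O(\vartheta^n)$ and
$$\varphi_k(\xi)=\lambda_\xi^{d-1}\langle E_\xi T_\xi'E_\xi1,1\rangle+O(\vartheta^{d/4}).$$
The leading term does not depend on $k$.

*Large frequencies.* A lognormal variable has a density, so $\sup_{|\xi|\ge\xi_0}|\langle D_\xi1,1\rangle|<1$. We also have
$$\|\mathsf Pf\|^2\le\rho^2\|f\|^2+(1-\rho^2)|\langle f,1\rangle|^2 .$$
Suppose that $\|\mathsf PD_{\xi_n}\mathsf Pf_n\|\to1$ for unit vectors $f_n$ and $|\xi_n|\ge\xi_0$. The inequality shows first that the $f_n$ approach the constants. Applied once more, it gives $|\langle D_{\xi_n}1,1\rangle|\to1$, which is impossible. Hence $\sup_{|\xi|\ge\xi_0}\|T_\xi^2\|<1$, and both $\varphi_k$ and $\varphi_l$ are exponentially small in this range.

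*Prices.* We have shown that $\sup_\xi|\varphi_k-\varphi_l|\le\epsilon$ with $\epsilon=Ce^{-cd}$. The two sums have equal means and second moments of order $d^2$, so also $|\varphi_k-\varphi_l|\le Cd^2\xi^2$. Using $z_+=(z+|z|)/2$ and $|z|=\pi^{-1}\int_{\mathbb R}(1-\cos\xi z)\,\xi^{-2}\,\mathrm d\xi$, we obtain
$$|u_{\theta^k}(K)-u_{\theta^l}(K)|\le\frac{e^{-rt}}{2\pi d}\int_{\mathbb R}\frac{\min\{\epsilon,\,Cd^2\xi^2\}}{\xi^2}\,\mathrm d\xi\le C\sqrt\epsilon .\qquad∎$$

The values $\sigma=0.1$, $\sigma'=0.3$ and $\rho=0.5$ lie within the ranges used in [8]. On those ranges, the constant in (8) therefore grows at least exponentially with $d$, even when the spots are known.

## 5 Conclusions

At a fixed maturity, the smile of an arithmetic basket loses only the labels of the assets. This holds for every positive definite covariance matrix. By contrast, the smile of a geometric basket retains only the mean and variance of the average log-price.

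For chain correlations, the inverse map is locally Lipschitz except at palindromic parameters and at the resonance of the two-asset model. We have determined the exact loss of stability at all of these points. For large baskets, uniform recovery requires exponentially accurate prices, so a close fit of the smile is weak evidence that the individual parameters are right.

Our stability constants come from compactness and are not explicit. We have not proved an upper bound on their growth that matches Theorem 6, and we have not classified the exponents for unrestricted covariances.
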